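# How Compact Local-to-Global Summaries Can Be: An Asymptotic Quarter-Bit Law for Balanced Binary PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wang and Yang construct a Transformer that predicts the next token of a balanced full-binary probabilistic context-free grammar (PCFG) by merging summaries of adjacent blocks, level by level. Their summaries are exact real vectors. We ask how many bits a summary needs if the expected KL error must be at most $\varepsilon$ at every position, allowing arbitrary position-dependent merge maps. For depth $K$ and at most $q$ symbols per level, we show that $(q-1)K/4+O(q\log(qK/\varepsilon))$ bits suffice. The leading term is half of what known channel quantization bounds give. For $q\ge4$ and $K$ at least a large multiple of $\log q$, we construct grammars that need $\Omega(qK)$ bits. With fewer, a token that is almost determined by its prefix becomes almost a fair coin. When $q$ and $K/\log q$ tend to infinity, the bounds meet at $(\frac14+o(1))qK$. The lower bound covers the local-to-global attention pattern with arbitrary MLPs. It does not cover unrestricted attention.

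## 1. Introduction

Transformers trained on hierarchical languages appear to summarize short spans in early layers and combine the summaries in later ones. Zhou, Wang and Yang (arXiv:2612.49786) call this the *local-to-global mechanism*. They support it with probing experiments and with a $(K+1)$-layer construction for balanced full-binary PCFGs, whose strings have length $T=2^K$. The construction stores the inside probabilities of each dyadic block at the block's last position.

Such a summary has few coordinates, but it need not have few bits. A single exact inside probability can determine its entire block (Appendix C.4). The construction therefore leaves open how much the mechanism can compress.

Known results give only a partial answer. For the binary symmetric broadcast process at a fixed noise level below the reconstruction threshold, a bounded number of bits beats chance at every depth (Jain et al., 2019). For general grammars, one can apply the optimal channel quantization bound of Kartowsky and Tal (2019) at every node and add the losses. This gives about $(q-1)K/2$ bits. We show that linear growth in depth is unavoidable, and that the correct constant for large $q$ is $1/4$.

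Two square roots explain this constant. A summary with $M$ values incurs a loss of order $M^{-2/(q-1)}$, because the loss is quadratic in the resolution. The losses from $N$ summaries can then be made to affect any one prediction by a factor of only $\sqrt N$. Setting $\sqrt N M^{-2/(q-1)}\approx1$ gives $\log M\approx\frac{q-1}{4}\log N$.

**Main contributions.** All results concern balanced full-binary grammars and arbitrary merge maps.

- We show that level-$k$ summaries of $(q-1)(K-k)/4+O(q\log(qK/\varepsilon))$ bits give expected error at most $\varepsilon$ at all positions simultaneously, whatever the rule probabilities (Theorem 3.1).
- For $q\ge4$ and $K\gg\log q$, we construct grammars that need $\Omega(qK)$ bits even to beat chance noticeably at one position. The constant tends to $1/4$ as $q$ grows (Theorem 4.1).
- We show that the constant becomes $1/2$ if the errors must sum to at most $\varepsilon$ (Proposition 4.3). Thus Theorem 3.1 cannot be obtained by bounding the total log-loss.

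## 2. Preliminaries

We write $\log$ for the binary logarithm and measure entropies in nats. The letters $c,C$ denote positive absolute constants.

### 2.1. Balanced Full-Binary PCFGs

**Definition 2.1.** A grammar in $\mathbb G(q,K)$ has symbol levels $\mathcal N_0=\Sigma,\mathcal N_1,\dots,\mathcal N_K=\{S\}$, each of size at most $q$. Every symbol of level $k\ge1$ has a probability distribution over ordered pairs of symbols of level $k-1$. Expanding $S$ independently at each node produces a string $x_{1:T}$ with $T=2^K$.

A node $v$ of level $k$ carries a symbol $X_v$ and covers a dyadic block $I_v$ of length $2^k$. Given $X_v$, the tokens inside $I_v$ are independent of those outside. The *tiles* of $[1,t]$ are the maximal dyadic blocks it contains.

### 2.2. Local-to-Global Parsers

**Definition 2.2.** A *$b$-bit parser* assigns a summary $m_v$ to every node. A leaf's summary is its token. At an internal node,
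$$m_v=Q_v(m_{\mathrm{left}(v)},m_{\mathrm{right}(v)}),$$
where $Q_v$ is any map with at most $2^b$ values. For $0\le t<T$, the forecast $\hat p_t$ is any function of $t$ and the summaries of the tiles of $[1,t]$. Its error is
$$e_t=\mathbb E\,\mathrm{KL}\big(p(\cdot\mid x_{1:t})\,\|\,\hat p_t\big).$$
The parser is *$\varepsilon$-accurate* if $e_t\le\varepsilon$ for every $t$.

Let $b^*(q,K,\varepsilon)$ be the least integer $b$ for which every grammar in $\mathbb G(q,K)$ has an $\varepsilon$-accurate $b$-bit parser.

### 2.3. Transformers with Dyadic Attention

We call the hard attention pattern of Zhou et al. *dyadic*. In layer $k\le K$, a position $t$ divisible by $2^k$ reads itself and $t-2^{k-1}$, and every other position reads only itself. In layer $K+1$, position $t$ reads the right ends of its tiles and the start token.

Suppose the input-dependent part of each hidden state in the first $K$ layers has $D$ coordinates of $p$ bits. Then the Transformer is a $Dp$-bit parser, whatever its MLPs are. The summary of a level-$k$ block is the layer-$k$ state at its right end.

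Conversely, every $b$-bit parser with $2^b\ge q$ runs on such a Transformer with one-hot positions and two registers of $\lceil b\rceil$ binary coordinates. Attention copies the left child's summary into the second register. A ReLU lookup table applies $Q_v$, overwrites the first register and clears the second. The final layer gathers the tiles and looks up $\hat p_t$. We count summary bits only and make no claim that these MLPs are small.

## 3. Compressing the Summaries

> **Question 1.** How many bits per summary suffice for every grammar?

### 3.1. Main Result

**Theorem 3.1.** *Let $q\ge2$, $K\ge1$ and $0<\varepsilon\le\frac12$. Every grammar in $\mathbb G(q,K)$ has an $\varepsilon$-accurate parser whose level-$k$ summaries use at most*
$$\frac{(q-1)(K-k)}{4}+Cq\log\frac{qK}{\varepsilon}$$
*bits.*

The budget decreases toward the root. Its leading term depends on how many blocks a level has, so longer blocks receive fewer bits.

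### 3.2. Proof Sketch

We compress one node at a time. The first-order effects of different blocks on a bounded score are orthogonal. Hence, among $r$ uncompressed blocks, one has influence at most $r^{-1/2}$. We compress that block at a cost proportional to its influence times $M^{-2/(q-1)}$. Summing over $r$ gives the factor $\sqrt N$. Exponential weights on positions make one choice of maps work for all predictions. Appendix B gives the proof.

> **Answer 1.** To leading order, a quarter of a bit suffices per free coordinate of the posterior and per level above the block.

## 4. Grammars That Resist Compression

> **Question 2.** Can a different encoding use substantially fewer bits?

### 4.1. Main Results

The lower bound holds for a larger class than parsers. A *$b$-bit compressor at level $k_0$* scans the level-$k_0$ blocks from left to right and replaces each by one of $2^b$ values. The map applied to a block may depend on its position and on all earlier outputs. The outputs may then be processed without restriction.

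**Theorem 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $q\ge4$ and put*
$$\kappa_q=\max\Big\{c,\ \frac14-\frac{C}{\log\log q}\Big\},\qquad b=(q-3)\big(\kappa_qK-C\log(qK)\big).$$
*If $b\ge0$, there are a grammar in $\mathbb G(q,K)$ with two terminals and a level $k_0<K$ with $2^{k_0}\le4qK$ such that $Y=x_{T/2+1}$ satisfies:*

1. *$H(Y\mid x_{1:T/2})\le 1/K$.*
2. *$H(Y\mid O)\ge\ln2-1/K$ for the output $O$ of every $b$-bit compressor at level $k_0$ applied to $x_{1:T/2}$.*

A parser's forecast at $T/2$ is a function of its level-$k_0$ summaries. Every $b$-bit parser for this grammar therefore has $e_{T/2}\ge\ln2-2/K$. Together with Theorem 3.1, this gives the following.

**Corollary 4.2.** *Fix $0<\varepsilon\le\frac12$. There is a constant $C_\varepsilon$ such that $b^*(q,K,\varepsilon)=\Theta(qK)$ for $q\ge4$ and $K\ge C_\varepsilon\log q$. If $q\to\infty$ and $K/\log q\to\infty$, then*
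$$b^*(q,K,\varepsilon)=\big(\tfrac14+o(1)\big)\,qK .$$

In this range, a summary that occupies $q$ coordinates, as an inside vector does, needs $\Theta(\log T)$ bits per coordinate for some grammars. This holds even though the error is averaged over strings drawn from the grammar.

**Proposition 4.3.** *Define $b^*_{\rm sum}$ like $b^*$, but require $\sum_te_t\le\varepsilon$. For $q\ge2$ and $0<\varepsilon\le\frac12$,*
$$b^*_{\rm sum}(q,K,\varepsilon)=\frac{(q-1)K}{2}\pm O\Big(q\log\frac{qK}{\varepsilon}\Big).$$

### 4.2. Proof Sketch

**Local loss.** In $O(\log(qK))$ levels we build blocks whose likelihood vector is spread over a fine grid of dimension $d=q-3$. Any compressor loses at least about $2^{-2b/d}$ of the information such blocks carry about a hidden sign.

**Global amplification.** We show that this loss harms inference at least as much as a proportional amount of extra noise. We then stack stages that each encode a sign into $\ell$ signs, with the noise tuned to the code's decoding threshold. The threshold has width $O(\ell^{-1/2})$. Each stage therefore multiplies the loss by $\Omega(\sqrt\ell)$ while using $\log\ell$ levels. Appendices C and D give the proofs.

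> **Answer 2.** Within the local-to-global mechanism, order $qK$ is necessary for deep grammars with $q\ge4$, and the constant $1/4$ is optimal as $q\to\infty$.

## 5. Conclusion and Discussion

We have determined the leading-order summary size of the local-to-global mechanism on deep balanced full-binary PCFGs with many symbols.

The lower bound uses tuned, level-dependent rule probabilities and concerns one position. It does not address typical grammars, the error averaged over positions, or models that can reread raw tokens. The convergence of $\kappa_q$ to $1/4$ is also very slow. The exact constant for fixed $q$ remains open, as does whether small MLPs can attain Theorem 3.1.

## A. Related Work

**Transformers and grammars.** Zhao et al. (2023), Garnier-Brun et al. (2024), Nandakumar et al. (2026) and Zhou et al. construct Transformers that perform inference for grammars. Chakrabarti, Pitassi and Alman (2026) prove precision thresholds for one-layer Transformers on an equality task. Chen, Peng and Wu (2024) prove worst-case width lower bounds for function composition with unrestricted causal attention. We fix the attention pattern and study expected error under the grammar.

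**Bounded-memory inference on trees.** The closest lower bound is due to Jain et al. (2019), who proved a conjecture of Evans et al. (2000). For binary symmetric broadcasting, they show that $M$-valued messages miss the reconstruction threshold by $M^{-\Theta(1)}$. Our class is larger, since siblings are drawn jointly and the rules vary by level. We know of no earlier bounded-alphabet example in which beating chance needs a number of message bits linear in depth.

**Channel quantization.** For one channel with $q$ inputs, the worst-case information loss with $M$ outputs has order $M^{-2/(q-1)}$ (Tal, 2017; Kartowsky and Tal, 2019). Proposition 4.3 is a fairly direct adaptation of this law. Our main contribution is the square-root accumulation over many channels and its realization by a grammar.

**Borrowed techniques.** Lemma B.1 is Bessel's inequality for first-order projections. Lemma B.2 adapts the convex approximation idea of Dudley (1974), using the parametrization of Minty (1962). Reweighting for simultaneous guarantees is standard, as in Chazelle and Welzl (1989). Lemma C.1 follows the usual tensorization argument for the less-noisy order (Körner and Marton, 1977). Lemma C.2 uses the polarization construction of Sahai and Vadhan (2003) and random wiretap codes (Wyner, 1975; Han and Verdú, 1993). Recursive amplification appears in Valiant (1984). Large kernels are used to approach square-root scaling for polar codes by Guruswami, Riazanov and Ye (2020) and Fazeli et al. (2021).

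## B. Proof of Theorem 3.1

### B.1. Scores and Influences

For an outcome $y$ and a forecast $a$, let $s(y,a)=1-\frac12\|\mathbf 1_y-a\|_2^2\in[0,1]$. Given an observation $O$, the posterior $P_O$ maximizes the expected score. If $O'$ is a function of $O$, passing to $O'$ lowers the optimal expected score by $\frac12\mathbb E\|P_O-P_{O'}\|_2^2$.

We define the maps at levels $k=1,\dots,K-1$ in order. The root's summary is never used. Fix $k$, let $N=2^{K-k}$, and let $Z_v$ be the pair of child summaries of a level-$k$ node $v$. Call $v$ *open* until $Q_v$ has been chosen.

The *current observation* $O_t$ consists of:

- $Z_v$ for each open level-$k$ node with $I_v\subseteq[1,t]$;
- $m_v$ for each other level-$k$ node with $I_v\subseteq[1,t]$;
- the summaries of the tiles of $[1,t]$ of level below $k$.

Initially $O_t=x_{1:t}$. The observation at the end of one level equals that at the start of the next. After level $K-1$, it consists of the tile summaries. Write $s_t=s(x_{t+1},P_{O_t})$, defining posteriors arbitrarily on null events.

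Let $v$ be open with $I_v\subseteq[1,t]$. Let $O_t^{v\leftarrow z}$ be $O_t$ with $Z_v$ replaced by $z$. For $x$ and $z$ in the supports of $X_v$ and $Z_v$, put
$$h_v^t(x,z)=\mathbb E\big[s(x_{t+1},P_{O_t^{v\leftarrow z}})\mid X_v=x\big]-\mathbb E[s_t\mid X_v=x].$$
Put $h_v^t=0$ if $I_v\not\subseteq[1,t]$. For a probability vector $\lambda$ on positions, define
$$h_v=\sum_t\lambda_th_v^t,\qquad \sigma_v^2=\mathbb E\,h_v(X_v,Z_v)^2 .$$

**Lemma B.1.** $\sum_{v\text{ open}}\sigma_v^2\le1$.

*Proof.* By convexity it suffices to treat a single $t$ and the open nodes with $I_v\subseteq[1,t]$. Given $X_v$, the variable $Z_v$ is independent of $x_{t+1}$ and the rest of $O_t$ jointly. Hence
$$H_v:=h_v^t(X_v,Z_v)=\mathbb E[s_t\mid X_v,Z_v]-\mathbb E[s_t\mid X_v],$$
and so $\mathbb E[s_tH_v]=\mathbb EH_v^2$. Given all level-$k$ symbols, the $H_v$ are independent with mean zero, so they are orthogonal. By Cauchy–Schwarz,
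$$\sum_v\mathbb EH_v^2=\mathbb E\Big[s_t\sum_vH_v\Big]\le\Big(\sum_v\mathbb EH_v^2\Big)^{1/2}.\qquad\square$$

### B.2. Compressing One Node

**Lemma B.2.** *Let $v$ be open and $0<\eta\le1$. There is a map $Q_v$ with at most $(K+1)^{q+1}(9\sqrt q/\eta)^{q-1}$ values such that the resulting drops $d_t\ge0$ in $\mathbb Es_t$ satisfy*
$$\max_td_t\le\sqrt q\,\eta,\qquad \sum_t\lambda_td_t\le\eta^2\big(\sigma_v+q2^{-K}\big).$$

*Proof.* Let $u(z)$ be the posterior of $X_v$ given $Z_v=z$. Regard $h^t(z)=h_v^t(\cdot,z)$ and $h(z)=h_v(\cdot,z)$ as vectors.

Suppose $Z_v=z$ but we forecast as though $Z_v=z'$. The conditional expected score falls by $\langle u(z),h^t(z)-h^t(z')\rangle$. This is nonnegative because the posterior is optimal. The same holds with $z$ and $z'$ exchanged, so
$$0\le\langle u(z),h^t(z)-h^t(z')\rangle\le\langle u(z)-u(z'),\,h^t(z)-h^t(z')\rangle.\tag{1}$$

*Types.* For $a\in[0,1]$, let $a^\uparrow$ be the least element of $\{2^{-K},\dots,\frac12,1\}$ that is at least $a$. Then $a^\uparrow\le2a+2^{-K}$. Put
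$$\rho(z)=\sum_xu_x(z)\,|h_v(x,z)|\in[0,1],$$
so that $\mathbb E\rho(Z_v)=\mathbb E|h_v(X_v,Z_v)|\le\sigma_v$. The *type* of $z$ consists of $\rho(z)^\uparrow$ and the numbers $w_x=u_x(z)^\uparrow$. There are at most $(K+1)^{q+1}$ types.

Within a type, set $R=2\rho^\uparrow+q2^{-K}$ and
$$\alpha_x(z)=\frac{u_x(z)}{w_x},\qquad\beta_x(z)=\frac{w_x\,h_v(x,z)}{R}.$$
Then $\|\alpha\|_2\le\sqrt q$, $\ \|\beta\|_2\le\|\beta\|_1\le1$ and $\langle w,\alpha\rangle=1$.

*Cells.* Let $\Pi$ be the orthogonal projection onto $w^\perp$. The points $\Pi(\alpha(z)+\beta(z))$ lie in a ball of radius $2\sqrt q$ and dimension at most $q-1$. By the volume bound, this ball splits into at most $(9\sqrt q/\eta)^{q-1}$ cells of diameter at most $\eta$. Let $Q_v(z)$ record the type and the cell.

*Loss.* Suppose $Q_v(z)=Q_v(z')$. Put $a=\alpha(z)-\alpha(z')\in w^\perp$ and $a'=\Pi(\beta(z)-\beta(z'))$. Then $\|a+a'\|_2\le\eta$, and by (1),
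$$R\langle a,a'\rangle=\langle u(z)-u(z'),\,h(z)-h(z')\rangle\ge0.$$
It follows that $\langle a,a'\rangle\le\eta^2/4$ and $\|a\|_2\le\eta$. In particular, $\|u(z)-u(z')\|_1\le\sqrt q\,\eta$.

After compression, we can forecast using a fixed representative $z'$ of each value of $Q_v$. The new posterior scores at least as well. Since $\|h^t(z)-h^t(z')\|_\infty\le1$, inequality (1) gives $d_t\le\sqrt q\,\eta$. It also gives
$$\sum_t\lambda_td_t\le\frac{\eta^2}4\,\mathbb ER\le\frac{\eta^2}{4}\big(4\sigma_v+(q+2)2^{-K}\big).\qquad\square$$

### B.3. Compressing All Nodes

Let $L_t$ be the drop in $\mathbb Es_t$ accumulated during the current level. Put $\tau=1/(\sqrt q\,\eta)$ and $\Phi=\sum_te^{\tau L_t}$.

At each step, set $\lambda_t=e^{\tau L_t}/\Phi$ and recompute the influences. If $r$ nodes are open, Lemma B.1 gives one with $\sigma_v\le r^{-1/2}$. Compress it by Lemma B.2. Since $0\le\tau d_t\le1$, we have $e^{\tau d_t}\le1+2\tau d_t$. So $\ln\Phi$ increases by at most $2\tau\eta^2(r^{-1/2}+q2^{-K})$.

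Initially $\ln\Phi=\ln T\le K$. At the end of the level, therefore,
$$\max_tL_t\le\frac K\tau+2\eta^2(2\sqrt N+q)\le K\sqrt q\,\eta+4q\eta^2\sqrt N.$$
Take $\delta=(\varepsilon/6q)^2$ and $\eta=\delta/(5qK^2N^{1/4})$. The right side is then at most $\delta/K$. By Lemma B.2, each summary has at most $\frac{q-1}4\log N+O(q\log(qK/\varepsilon))$ bits, as required.

Let $P$ be the true next-token distribution and $\bar P$ the posterior given the tile summaries. Summing over levels gives $\mathbb E\|P-\bar P\|_2^2\le2\delta$ at every $t$. Output $\hat p_t=(1-\sqrt\delta)\bar P+\sqrt\delta\cdot\mathrm{Unif}(\Sigma)$. Bounding KL by $\chi^2$,
$$e_t\le\frac q{\sqrt\delta}\,\mathbb E\|P-\hat p_t\|_2^2\le\frac{q}{\sqrt\delta}(4\delta+2\delta)=\varepsilon.\qquad\square$$

## C. Proof of Theorem 4.1

### C.1. Binary Channels and Gadgets

A binary channel $W$ is a pair of laws $W_+,W_-$ on a finite set. Write
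$$W_x(z)=\mu(z)\big(1+x\beta(z)\big),\qquad\mu=\tfrac12(W_++W_-).$$
The *bias* $\beta$ is the posterior mean of a uniform input sign, and $\mathbb E_\mu\beta=0$. The *strength* is $J(W)=\mathbb E_\mu\beta^2$.

Applying a map to the output replaces $\beta$ by a conditional expectation $\bar\beta$. This lowers the strength by $\mathbb E_\mu(\beta-\bar\beta)^2$, which we call the map's *deficit*.

Let $W^\theta$ be the channel that first multiplies its input by an independent sign of mean $\theta$. Its bias is $\theta\beta$. For $\theta'<\theta$, one obtains $W^{\theta'}$ from $W^\theta$ by replacing the output with a fresh sample from $\mu$ with probability $1-\theta'/\theta$.

Two grammar symbols $+,-$ on the same level define a binary channel from the sign to its yield. A *gadget* $G$ of height $r$ consists of $r$ levels of rules that expand a sign $Y$ into a random string $X\in\{\pm\}^\ell$, where $\ell=2^r$. Passing each $X_i$ independently through $W^\theta$ gives a channel $G\circ W^\theta$. The noise needs no extra symbols or levels, since it can be absorbed into the gadget's lowest rules.

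The function
$$F(\theta)=J(G\circ W^\theta)$$
is continuous and nondecreasing. For $0<w\le\frac14$, call $G$ *$(w,\zeta)$-sharp for $W$* if $F(\frac12)\ge1-\zeta$ and $F(\frac12-w)\le\zeta$.

### C.2. Compression Acts Like Noise

**Lemma C.1.** *Let $\theta\in[\frac14,\frac12]$ and $\Delta\in[0,1]$. Apply to each of the $\ell$ outputs of $G\circ W^\theta$ a map whose deficit for $W$ is at least $\Delta$. The $i$-th map may depend on the results of the earlier maps. The resulting channel has strength at most $F(\theta-\Delta/216)$.*

*Proof.* Put $\theta'=\theta-\Delta/216$. For $i=\ell,\dots,1$, replace the $i$-th mapped output by an unmapped output of $W^{\theta'}$. We show that no replacement lowers the strength.

Condition on the other $\ell-1$ observations. They fix the $i$-th map. The later ones have already been replaced, so given $X_i$, the $i$-th raw output is independent of them and $Y$ jointly. Let $a_0,a_1,a_2$ be the conditional means of $Y$, $YX_i$ and $X_i$, and put
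$$\varphi(s)=\frac{(a_0+a_1s)^2}{1+a_2s}.$$
By Bayes' rule, the conditional expectation of the squared posterior mean of $Y$ is $\mathbb E_\mu\varphi(\theta\bar\beta)$ before the replacement and $\mathbb E_\mu\varphi(\theta'\beta)$ after it.

We have $\varphi''(s)=2(a_1-a_0a_2)^2/(1+a_2s)^3$ and $|a_2|\le1$. So $\nu\le\varphi''\le27\nu$ on $[-\frac12,\frac12]$ for some $\nu\ge0$. Strong convexity gives
$$\mathbb E\varphi(\theta\bar\beta)\le\mathbb E\varphi(\theta\beta)-\tfrac12\nu\theta^2\Delta .$$
The function $\psi(s)=\frac{27}2\nu s^2-\varphi(s)$ is convex and $\mathbb E\beta=0$, so $\mathbb E\psi(\theta'\beta)\le\mathbb E\psi(\theta\beta)$. Since $\mathbb E\beta^2\le1$,
$$\mathbb E\varphi(\theta'\beta)\ge\mathbb E\varphi(\theta\beta)-\tfrac{27}2\nu(\theta^2-\theta'^2).$$
Finally, $27(\theta^2-\theta'^2)\le\theta\Delta/4\le\theta^2\Delta$. $\square$

### C.3. Sharp Gadgets and Amplification

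**Lemma C.2.** *Suppose $J(W)\ge1/400$.*

*(a) For $0<w\le\frac14$ and $0<\zeta\le\frac1{10}$, there is a $(w,\zeta)$-sharp gadget of height $O(w^{-1}\ln(1/\zeta))$ with two symbols per level.*

*(b) Let $C_0=10^5$, and let $\ell$ be a power of two with $w=C_0/\sqrt\ell\le\frac14$. There is a $(w,\frac1{10})$-sharp gadget of height $\log\ell$ with at most $2^{\ell/2}$ symbols per level.*

*Proof of (a).* Copy $Y$ into $m$ signs using the rules $y\to(y,y)$. Split each copy into $n$ signs with product $Y$ using the rules $y\to(x,xy)$, with $x$ uniform. Here $m$ and $n$ are powers of two.

Biases multiply under splitting, so one split copy has strength $j_\theta=(\theta^2J(W))^n$. For any binary channel, the Bhattacharyya coefficient
$$Z=\sum_z\sqrt{W_+(z)W_-(z)}=\mathbb E_\mu\sqrt{1-\beta^2}$$
satisfies $J/2\le1-Z\le J$. Copying raises $Z$ to the power $m$. Hence
$$1-e^{-mj_\theta/2}\le F(\theta)\le2mj_\theta .$$

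Let $n$ be the least power of two with $n\ge w^{-1}\ln(1/\zeta)$. Choose $m$ with $2\ln(1/\zeta)\le mj_{1/2}\le4\ln(1/\zeta)$. Then $F(\frac12)\ge1-\zeta$ and
$$F(\tfrac12-w)\le8\ln(1/\zeta)\,(1-2w)^{2n}\le8\zeta^4\ln(1/\zeta)\le\zeta.$$
Since $j_{1/2}\ge1600^{-n}$, the height $\log m+\log n$ is $O(n)$.

*Proof of (b).* Any two laws on $\{\pm\}^\ell$ can be realized with the stated height and number of symbols. The top rule chooses both halves of the string, and the lower symbols are substrings that split deterministically.

Let $I(\theta)$ be the mutual information of $W^\theta$ under uniform input. Then $I'(\theta)=\mathbb E[\beta\operatorname{artanh}(\theta\beta)]\ge\theta J(W)$. Define $R$ and $g$ by
$$\ell I(\tfrac12)=R+g,\qquad\ell I(\tfrac12-w)=R-g.$$
Then $g\ge\ell w/3200\ge31\sqrt\ell$.

For each sign $y$, draw $n=\lceil e^R\rceil$ independent uniform codewords in $\{\pm\}^\ell$. The gadget expands $y$ into a uniformly chosen one of them. Let
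$$\iota(x;z)=\sum_i\ln\big(1+\theta x_i\beta(z_i)\big).$$
For a uniform input and its output, $\iota$ has mean $\ell I(\theta)$ and variance at most $\ell$ when $\theta\le\frac12$. For fixed $z$ and uniform $x$, we have $\mathbb Ee^{\iota}=1$.

At $\theta=\frac12$, decode to the unique codeword with $\iota>R+g/2$, if there is one. By Chebyshev's inequality, the true codeword fails this test with probability at most $4\ell/g^2$. By Markov's inequality, some other codeword passes with probability at most $2ne^{-R-g/2}\le4e^{-g/2}$. A channel with optimal error probability $P_e$ has $J\ge(\mathbb E|\beta|)^2=(1-2P_e)^2\ge1-4P_e$. Averaging over codebooks,
$$\mathbb E\big[1-F(\tfrac12)\big]\le16\ell/g^2+16e^{-g/2}.$$

At $\theta=\frac12-w$, the output density given $y$, relative to $\mu^{\otimes\ell}$, is the average of $e^\iota$ over $y$'s codewords. The terms with $\iota>R-g/2$ have expected total mass at most $4\ell/g^2$. At each $z$, the remaining part has variance at most $e^{R-g/2}/n\le e^{-g/2}$. The expected $L^1$ distance from $\mu^{\otimes\ell}$ is therefore at most $8\ell/g^2+e^{-g/4}$. Every channel satisfies $J\le\mathbb E|\beta|=\frac12\|W_+-W_-\|_1$, so the same bound holds for $\mathbb EF(\frac12-w)$.

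The two expectations sum to at most $24\ell/g^2+17e^{-g/4}<\frac1{10}$. Some codebook therefore satisfies both requirements. $\square$

Fix $b$ and $k_0$. Call a pair of symbols above level $k_0$ *$\Delta$-fragile* if its channel has strength at least $1/400$ and every $b$-bit compressor at level $k_0$ has deficit at least $\Delta$ on its yield.

**Lemma C.3.** *If $W$ is $\Delta$-fragile and $G$ is $(w,\frac1{10})$-sharp for $W$, then for some $\theta$ the pair $G\circ W^\theta$ is $\min\{\Delta/(432w),\,0.3\}$-fragile.*

*Proof.* Put $\theta_0=\frac12-w$. Choose $\theta\in[\theta_0,\frac12]$ to maximize $F(\theta)-(\theta-\theta_0)/(2w)$. The value at $\frac12$ is at least $0.4$, so $F(\theta)\ge0.4$.

Given its earlier outputs, a compressor acts as a compressor on each of the $\ell$ constituent yields. By Lemma C.1, its deficit is at least $F(\theta)-F(\theta')$, where $\theta'=\theta-\Delta/216$. If $\theta'\ge\theta_0$, maximality makes this difference at least $\Delta/(432w)$. Otherwise $F(\theta')\le0.1$, and the difference is at least $0.3$. $\square$

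### C.4. The Bottom Levels

Fix $d\ge1$ and $K\ge2$. Choose $a$ with $K\le2^a<2K$, and put $n_0=2^a$. The terminals are $\pm1$.

Let $D_0$ mean the terminal $+1$, and let $U_0$ mean a uniform terminal, with this randomness absorbed into the level-one rules. For $1\le k\le a$, use the rules
$$U_k\to U_{k-1}U_{k-1},\qquad D_k\to D_{k-1}U_{k-1}\ \mid\ U_{k-1}D_{k-1},$$
where the two alternatives have probabilities in the ratio $1:2^{-2^{k-1}}$.

The yield $z$ of $U_a$ is uniform. The symbol $D_a$ forces $z_i=+1$ at one position, chosen with probability $p_i=2^{n_0-i}/(2^{n_0}-1)$. Its density relative to the uniform law is thus $1+\xi(z)$, where
$$\xi(z)=\sum_ip_iz_i .$$
The map $\xi$ is a bijection onto $2^{n_0}$ equally spaced points from $-1$ to $1$. Under the uniform law it has mean zero and variance at least $\frac13$.

With $\lceil\log d\rceil$ more levels, define symbols $A_0,\dots,A_d$ that concatenate segments of length $n_0$. In $A_0$ all segments come from $U_a$. In $A_j$, the $j$-th segment comes from $D_a$ instead. This uses at most $d+1$ symbols per level and ends at a level $k_0$ with $2^{k_0}\le4dK$.

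Relative to $A_0$, the yield of $A_j$ has density $1+\xi_j$, where $\xi_j$ is $\xi$ of the $j$-th segment. Under $A_0$, the coordinates of $\boldsymbol\xi=(\xi_1,\dots,\xi_d)$ are independent.

**Lemma C.4.** *Let $0\le b\le d(K-2)$. Every estimator $\hat{\boldsymbol\xi}$ with at most $2^b$ values satisfies*
$$\mathbb E_{A_0}\|\boldsymbol\xi-\hat{\boldsymbol\xi}\|_\infty^2\ge2^{-2b/d}/32.\tag{2}$$
*Moreover, there is a $\Delta_0$-fragile pair at level $k_0+1$ with $\Delta_0=2^{-2b/d}/(24000d^2)$.*

*Proof.* Put $\rho=2^{-b/d}/4$, so that $\rho\ge2^{-n_0}$. An interval of radius $\rho$ contains $\xi_j$ with probability at most $\rho+2^{-n_0}\le2\rho$. So $2^b$ cubes of radius $\rho$ have total probability at most $2^b(2\rho)^d\le\frac12$. This proves (2).

Define $-\to A_0A_0$, and let $+\to A_jA_j$ with probability $\pi_j=\frac12\mathbf 1\{j=1\}+\frac1{2d}$ for $1\le j\le d$. With primes marking the right block, the likelihood ratio is
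$$\Lambda=\sum_j\pi_j(1+\xi_j)(1+\xi_j')\in[0,4].$$
Direct calculation gives $J=\mathbb E_-[2/(1+\Lambda)]-1$. The function $2/(1+x)$ has second derivative at least $4/125$ on $[0,4]$. Hence a map with output $O$ has deficit at least
$$\tfrac2{125}\,\mathbb E_-\big(\Lambda-\mathbb E_-[\Lambda\mid O]\big)^2.\tag{3}$$
Taking $O$ constant gives
$$J\ge\tfrac2{125}\operatorname{Var}_-\Lambda\ge\tfrac2{125}\cdot\tfrac14\cdot\big(\tfrac{16}9-1\big)>\tfrac1{400}.$$

Now take any compressor, and let $m$ be its output on the left block. Revealing the entire right block can only reduce the deficit. Put $\bar\xi_j=\mathbb E_-[\xi_j\mid m]$. The difference in (3) is then $\sum_j\pi_j(\xi_j-\bar\xi_j)(1+\xi_j')$. Given the left block, its variance is at least $\|\boldsymbol\xi-\bar{\boldsymbol\xi}\|_2^2/(12d^2)$. Combining (2) and (3) gives the deficit $\Delta_0$. $\square$

### C.5. Assembling the Grammar

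Take $d=q-3$ and start with the pair from Lemma C.4. For large enough $C$ in the theorem, the hypothesis $b\ge0$ ensures that $K\ge4$, that $b\le d(K-2)$, and that the levels reserved below fit.

**Amplifying stages.** Apply Lemma C.3 repeatedly, with one of two kinds of gadget.

- For any $q\ge4$, use Lemma C.2(a) with $w=1/864$ and $\zeta=\frac1{10}$. Each stage doubles $\Delta$ and has height at most an absolute constant $r\ge2$. Put $\gamma=1/r$.
- For large $q$, use Lemma C.2(b) with the largest power of two $\ell$ satisfying $2^{\ell/2}\le q-2$. Each stage has height $r=\log\ell$ and multiplies $\Delta$ by $\sqrt\ell/(432C_0)$. Put $\gamma=\frac12-\log(432C_0)/r$, which is $\frac12-O(1/\log\log q)$.

Use the available kind with larger $\gamma$, so that $\gamma/2\ge\kappa_q$. Each stage takes at most $r$ levels and multiplies $\Delta$ by $2^{\gamma r}$, up to the cap $0.3$.

Reserve $O(\log(qK))$ levels for the bottom, the final stage and the root. Fill the rest with amplifying stages. The resulting pair is $\Delta$-fragile with
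$$\Delta\ge\min\big\{0.3,\ 2^{\gamma K-2b/d-O(\log(qK))}\big\}=0.3,$$
by the choice of $b$.

**Final stage.** Add the gadget of Lemma C.2(a) with $w=1/864$ and $\zeta=K^{-2}$, using $\theta=\frac12$. It has height $O(\log K)$. The new pair has strength at least $1-K^{-2}$. Since $0.3/216>w$, Lemma C.1 shows that every compressor leaves strength at most $K^{-2}$.

**Root.** Extend this pair to level $K-1$ by the rules $y\to(y,+)$. This appends tokens independent of everything before them, so both strength bounds persist.

So far we have used at most $q-2$ symbols per level. Add two more at each level $1\le k<K$, with rules $E_k^y\to E_{k-1}^yE_{k-1}^y$, where $E_0^y$ is the terminal $y$. Let $S\to(y,E^y_{K-1})$ with $y$ uniform. Then $Y=x_{T/2+1}=y$.

For a uniform sign observed through a channel of strength $J$, the standard binary entropy bounds give
$$(1-J)\ln2\le H(Y\mid\text{output})\le\sqrt{1-J}.$$
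Both claims of Theorem 4.1 follow. $\square$

## D. Proof of Proposition 4.3

**Upper bound.** We use Theorem 1 of Kartowsky and Tal (2019). If $X$ takes at most $q$ values, $Z$ is finite and $M\ge2q$, then some function $m$ of $Z$ with at most $M$ values has
$$I(X;Z)-I(X;m)\le O(q^3)\,M^{-2/(q-1)}.$$
Apply this to $(X_v,Z_v)$ at each node from the bottom up, where $Z_v$ is the pair of child summaries. Forecast with the posterior given the tile summaries $O_t$. The chain rule telescopes to
$$\sum_te_t=\sum_{t=1}^{T-1}\big[H(x_{>t}\mid O_t)-H(x_{>t}\mid O_{t-1},x_t)\big].$$

We pass from $(O_{t-1},x_t)$ to $O_t$ by replacing $Z_v$ with $m_v$ at successive nodes ending at $t$. Let $R$ denote the summaries to the left of $I_v$. One replacement costs
$$I(x_{>t};Z_v\mid m_v,R)\le I(x_{>t},R;Z_v\mid m_v)\le I(X_v;Z_v\mid m_v).$$
The total is at most $T\cdot O(q^3)M^{-2/(q-1)}$, which gives the upper bound.

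**Lower bound.** Use the symbols $A_j$ of Appendix C.4 with $d=q-1$. We may assume $k_0<K$ and $b\le d(K-2)$, since otherwise the claim is immediate. Add one symbol that expands to $A_jA_j$ with $j$ uniform in $\{0,\dots,d\}$. Let $S$ generate independent copies of it. There are at least $T/(8qK)$ copies.

In one copy, let $m$ be the left block's summary. Forecasts of the right block see the left block only through $m$. Their errors therefore sum to at least
$$\mathbb E\,\mathrm{KL}\big(P(\text{right}\mid\text{left})\,\|\,P(\text{right}\mid m)\big).$$

The posterior of $j$ given the left block is $u_j=(1+\xi_j)/(q+\sum_i\xi_i)$, with $\xi_0=0$. Put $\bar u=\mathbb E[u\mid m]$. For $j\ge1$, the mean of $\xi'_j$ given the left block is $u_j\operatorname{Var}_{A_0}\xi_j$. By Pinsker's inequality, the divergence is at least $\frac1{18}\max_{j\ge1}(u_j-\bar u_j)^2$.

We have $\xi_j=u_j/u_0-1$, with $u_0\ge1/(2q)$ and $\bar u_j\le2\bar u_0$. So the estimator $\hat\xi_j=\bar u_j/\bar u_0-1$ satisfies
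$$\|\boldsymbol\xi-\hat{\boldsymbol\xi}\|_\infty\le4q^2\max_{j\ge1}|u_j-\bar u_j|.$$
The left block has density at least $1/q$ relative to $A_0$. By (2), each copy contributes $\Omega(q^{-5}2^{-2b/d})$. Hence $\sum_te_t\le\frac12$ forces $b\ge dK/2-O(q\log(qK))$. $\square$

## References

- Chakrabarti, Pitassi, Alman (2026). Complexity-theoretic tradeoffs between precision and expressivity in transformers. arXiv:2602.02707.
- Chazelle, Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*
- Chen, Peng, Wu (2024). Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory.*
- Evans, Kenyon, Peres, Schulman (2000). Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*
- Fazeli, Hassani, Mondelli, Vardy (2021). Binary linear codes with optimal scaling: polar codes with large kernels. *IEEE Trans. Inf. Theory.*
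- Garnier-Brun et al. (2024). How transformers learn structured data: insights from hierarchical filtering. arXiv:2408.15138.
- Guruswami, Riazanov, Ye (2020). Arıkan meets Shannon. *STOC.*
- Han, Verdú (1993). Approximation theory of output statistics. *IEEE Trans. Inf. Theory.*
- Jain, Koehler, Liu, Mossel (2019). Accuracy-memory tradeoffs and phase transitions in belief propagation. arXiv:1905.10031.
- Kartowsky, Tal (2019). Greedy-merge degrading has optimal power-law. *IEEE Trans. Inf. Theory*; arXiv:1703.04923.
- Körner, Marton (1977). Comparison of two noisy channels. *Topics in Information Theory.*
- Minty (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*
- Nandakumar et al. (2026). An expressivity analysis of hierarchical modelling in deep transformers via bounded-depth grammars. arXiv:2606.17522.
- Sahai, Vadhan (2003). A complete problem for statistical zero knowledge. *J. ACM.*
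- Tal (2017). On the construction of polar codes for channels with moderate input alphabet sizes. *IEEE Trans. Inf. Theory.*
- Valiant (1984). Short monotone formulae for the majority function. *J. Algorithms.*
- Wyner (1975). The wire-tap channel. *Bell Syst. Tech. J.*
- Zhao, Panigrahi, Ge, Arora (2023). Do Transformers parse while predicting the masked word? *EMNLP.*
- Zhou, Wang, Yang. How Transformers represent hierarchies: a local-to-global mechanism. arXiv:2612.49786.
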